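\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,semicolon]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Et}{\E_{t-1}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of the Optimal Time-Uniform Rate\\ for the Last Iterate of Clipped SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An error bound survives an arbitrary stopping rule only if it covers all iterations at once. For smooth convex objectives and gradient noise with a bounded $p$th moment, $1<p\le2$, Peng, Tang, and Jia (2026) proved that the best such bound for the last iterate of clipped SGD is $\tilde O(t^{-\beta_p})$, where $\beta_p=2(p-1)/(3p-1)$. We give a short proof of both halves of their theorem. The upper bound follows one number, the distance from the iterate to a sublevel set. An exact gradient step shortens this distance by a fixed amount, and clipped noise adds less than that amount in the sense of exponential moments. The proof needs no averaged comparator, tail-sum weights, or Freedman inequality. The lower bound covers the minimizers on which a run can succeed by short intervals. Both conclusions become slightly stronger. The step-size constant may equal $1$, the factor $\log^4t$ drops to $\log^2t$, and every envelope $o(t^{-\beta_p})$ fails at every confidence level.
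\end{abstract}

\section{Introduction}\label{sec:intro}

A practitioner who watches a training run and then decides to stop it needs a guarantee for whichever iterate is current. Such a guarantee must be \emph{time-uniform}: one event of probability at least $1-\delta$ has to control every iteration. We consider this requirement for clipped stochastic gradient descent (SGD),
\begin{equation}\label{eq:sgd}
 x_{t+1}=x_t-\eta_t\clip(g_t,\lambda_t),\qquad
 \clip(g,\lambda)=\min\{1,\lambda/\norm g\}\,g,
\end{equation}
on a smooth convex objective whose gradient noise has only a $p$th moment, $1<p\le2$.

If the number of steps $T$ is given, the last iterate can reach error $O(T^{-(p-1)/p})$ \citep{liu2026,jiang2026}. \citet{peng2026} discovered that time uniformity lowers the optimal exponent to
\[
 \beta=\beta_p=\frac{2(p-1)}{3p-1},
\]
so that $1/2$ becomes $2/5$ under finite variance. Theirs is the only proof of this theorem that we know. Its upper bound passes through seven lemmas. They build a potential from recursive averages of iterates and objective gaps, estimate sums weighted by the remaining step sizes, and control the potential by a stopped Freedman inequality. Its lower bound passes through two crossing lemmas and a progress budget. How much of this does the exponent require?

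\subsection{Main Results}

We prove the upper bound from two one-step lemmas (Theorem~\ref{thm:upper}) and the lower bound by one first-moment calculation (Theorem~\ref{thm:lower}). The assumptions, the schedule, and the hard instances are those of \citet{peng2026}. The lower bound covers their wider class of rules that set no new record on a zero gradient. Table~\ref{tab:summary} compares the statements.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lcc@{}}
\toprule
 & \citet{peng2026} & This paper\\
\midrule
Step-size constant & $c_p$, with $c_2<10^{-25}$ & any $c\in(0,1]$\\
Error at every time $T$ & $(4/c_p)\,T^{-\beta}\iota_T^4$ & $(3/c)\,T^{-\beta}h^2\iota_T^2$\\
Envelopes excluded & $Ct^{-r}\log^m(et)$, $r>\beta$ & every $o(t^{-\beta})$\\
Range of $\delta$ in the lower bound & $(0,1/2)$ & $(0,1)$\\
\bottomrule
\end{tabular}
\caption{The two versions of the theorem, with all problem parameters equal to one. Here $h=\log(100/\delta)\le\iota_T=\log(100T^2/\delta)$.}
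\label{tab:summary}
\end{table}

\subsection{Techniques and Organization}

A smooth convex function can be arbitrarily flat near its minimizers, so the distance to them need not fall at any definite speed. The distance to the sublevel set $K=\{f\le f^\star+\varepsilon\}$ does. Within distance $\rho$ of a minimizer, a gradient step of size $\gamma$ either lands in $K$ or moves at least $\gamma\varepsilon/\rho$ closer to it (Lemma~\ref{lem:exact}). Because this speed does not fade near $K$, the iterate stays within a logarithmic number of step lengths of $K$, as in the drift analysis of \citet{hajek1982}. This controls the current iterate directly, so there is no average to convert into a last-iterate bound.

We handle the noise with the hyperbolic cosine of the distance, following \citet{pinelis1994}, and with clipping estimates of \citet{peng2026}, which we reprove (Lemma~\ref{lem:noise}). Applied to $K=\{x^\star\}$, the same lemma supplies the radius $\rho$.

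Section~\ref{sec:setting} fixes the model, and Section~\ref{sec:main} states the theorems. Appendix~\ref{app:related} traces the ideas we borrow. Appendices~\ref{app:exact}--\ref{app:upper} prove the upper bound, and Appendix~\ref{app:lower} proves the lower bound.

\section{Problem Setting}\label{sec:setting}

Norms are Euclidean, logarithms are natural, and $u_+=\max\{u,0\}$. The factor $\min\{1,\lambda/\norm g\}$ is read as $1$ at $g=0$.

\begin{assumption}[Objective]\label{as:f}
The objective $f:\R^d\to\R$ is convex and has an $L$-Lipschitz gradient. It attains its minimum $f^\star$ at a point $x^\star$ with $\norm{x_1-x^\star}\le R$. Here $L,R>0$.
\end{assumption}

\begin{assumption}[Oracle]\label{as:g}
For a filtration $(\F_t)_{t\ge0}$, the iterate $x_t$ is $\F_{t-1}$-measurable and the observation $g_t$ is $\F_t$-measurable. With $\Et=\E[\,\cdot\mid\F_{t-1}]$, $\sigma\ge0$, and $1<p\le2$,
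\[
 \Et g_t=\nabla f(x_t),\qquad \Et\norm{g_t-\nabla f(x_t)}^p\le\sigma^p.
\]
\end{assumption}

\emph{Standard facts.} We use three textbook results. First, a convex $1$-smooth function satisfies, for all $w,z$ \citep[Theorem~2.1.5]{nesterov2004},
\begin{align}
 f(w)&\le f(z)+\ip{\nabla f(z)}{w-z}+\tfrac12\norm{w-z}^2,\label{eq:smooth}\\
 \norm{\nabla f(w)-\nabla f(z)}^2&\le\ip{\nabla f(w)-\nabla f(z)}{w-z}.\label{eq:coco}
\end{align}
Second, projection onto a nonempty closed convex set is nonexpansive; $\clip(\cdot,\lambda)$ is such a projection. Third, a nonnegative supermartingale $(M_t)_{t\ge1}$ obeys Ville's inequality $\Prob\{\sup_tM_t\ge u\}\le\E M_1/u$ for $u>0$ \citep{ville1939}.

\section{Unknown Horizon: The Optimal Time-Uniform Exponent}\label{sec:main}

\subsection{An Upper Bound from Sublevel Sets}

Put $Q=\max\{LR,\sigma\}$ and $\ell_t=\log(100t^2)$. We use the schedule of \citet{peng2026} with a free constant $c$:
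\begin{equation}\label{eq:schedule}
 \eta_t=\frac RQ\,\frac{c\,t^{\beta-1}}{\ell_t^2},\qquad
 \lambda_t=4Q\,t^{\beta/(p-1)}.
\end{equation}

\begin{theorem}[Time-uniform upper bound]\label{thm:upper}
Under Assumptions~\ref{as:f} and~\ref{as:g}, run~\eqref{eq:sgd} with~\eqref{eq:schedule} and any $c\in(0,1]$. Given $\delta\in(0,1)$, let $h=\log(100/\delta)$ and $\iota_T=\log(100T^2/\delta)$. With probability at least $1-\delta$, all $T\ge1$ satisfy
\[
 f(x_{T+1})-f^\star\le\frac3c\,RQ\,T^{-\beta}h^2\iota_T^2,
 \qquad
 \norm{x_{T+1}-x^\star}\le\frac{Rh}2.
\]
\end{theorem}

Taking $c=c_p$ and using $h\le\iota_T$ recovers both inequalities of \citet[Theorem~2]{peng2026}, with their constant $D_p=4/c_p$. The schedule involves neither a horizon nor $\delta$. Letting $\delta\to0$ therefore gives $f(x_{T+1})-f^\star=O(T^{-\beta}\log^2T)$ almost surely.

\emph{Idea of the proof.} Set $L=R=\sigma=1$, ignore logarithms, and treat $\eta$ and $\lambda$ as constant between times $T/2$ and $T$. Each step gains $\eta\varepsilon$ in distance to the $\varepsilon$-sublevel set. The gains must cover the initial distance, so we need $T\eta\varepsilon\gtrsim1$. They must also exceed the loss $\eta\lambda^{1-p}$ per step caused by noise. The iterate then ends about one step length $\eta\lambda$ from the set, which by smoothness adds $(\eta\lambda)^2$ to the gap. The error is thus of order
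\[
 \frac1{T\eta}+\lambda^{1-p}+(\eta\lambda)^2,
\]
and~\eqref{eq:schedule} makes each term $T^{-\beta}$.

\subsection{A Matching Lower Bound by Covering}

The following class is the wider of the two for which \citet{peng2026} prove their basic lower bound.

\begin{definition}[Rules with no record advance]\label{def:rule}
A \emph{rule} on $\R$ starts at $x_1=0$, observes one stochastic gradient $g_t$ at $x_t$, and takes $x_{t+1}$ to be a measurable function of $t$, $g_1,\dots,g_t$, and an independent seed. It has \emph{no record advance} if there is a fixed sign $\nu\in\{-1,1\}$ such that, for every $A>0$, every seed, and every sequence of observations in $\{0,-\nu A\}$,
\[
 g_t=0\quad\Longrightarrow\quad \nu x_{t+1}\le\max_{j\le t}\nu x_j.
\]
\end{definition}

Every update $x_{t+1}=x_t-c_tg_t$ qualifies, however the finite factor $c_t$ depends on $g_1,\dots,g_t$ and the seed. This includes clipped SGD with adaptive, randomized step sizes and thresholds.

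\begin{theorem}[Time-uniform lower bound]\label{thm:lower}
Fix $p\in(1,2]$, $\delta\in(0,1)$, a rule with no record advance, and positive numbers $b_t=o(t^{-\beta})$. Some one-dimensional instance of Assumptions~\ref{as:f} and~\ref{as:g} with $L=R=\sigma=1$ satisfies
\[
 \Prob\{\exists t\ge1:\ f(x_{t+1})-f^\star>b_t\}>\delta.
\]
Its noise is additive and i.i.d., and each sample loss is convex, globally $1$-smooth, and has a minimizer.
\end{theorem}

The rule and the envelope may depend on $p$ and $\delta$. The choice $b_t=Ct^{-r}\log^m(et)$ with $r>\beta$ gives \citet[Theorem~4]{peng2026} and its extension to Definition~\ref{def:rule}.

\emph{Idea of the proof.} The hard instances have slope $-\mu$ almost all the way to their minimizer $y$, and they reveal this slope only through rare spikes. Until a run leaves the slope, it does not depend on $y$. It can leave only at a spike, and it must then land within $\sqrt{2b_t}$ of $y$. Each spike therefore serves one short interval of minimizers. For $\mu=N^{-\beta}$, the first $N$ rounds contain too few spikes to serve a fixed fraction of $[1/2,1]$.

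\section{Discussion}

\emph{Implications.} The two proofs describe the same constraint. At accuracy $\varepsilon$, the iterate must cross a slope of order $\varepsilon$, and it cannot afford jumps much longer than $\sqrt\varepsilon$. The upper bound shows that, up to logarithms, nothing else matters in any dimension. The remaining gap is a factor $\log^2t$ at fixed confidence.

\emph{Scope.} We have reproved the time-uniform theorem of \citet{peng2026}. Their further results on fixed-time guarantees, momentum, and particular learning-rate-free methods are not treated here.

\section*{AI Usage Statement}
This paper was written by an AI model, Anthropic's Claude. Its proofs have not been checked in a proof assistant.

\appendix

\section{Related Work}\label{app:related}

\subsection{Last-Iterate Potentials}

The potential of \citet{peng2026} descends from the moving comparators of \citet{zamani2023} and \citet{liuzhou2024}, which \citet{jiang2026} use for clipped SGD with a known horizon. \citet{grimmer2026} interpret a related induction through the Moreau envelope, and \citet{condat2026} remove the auxiliary sequence by making that envelope the potential. Its parameter is still a tail sum of step sizes, and both papers bound the expected error of unclipped methods under finite variance. \citet{ou2026} use a time-varying Moreau envelope in their study of almost sure rates. Their step sizes are predictable, which excludes clipping, and their optimal exponent for smooth unconstrained problems is $1/3$.

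\subsection{Drift Arguments and Sublevel Sets}

Turning a constant negative drift into an exponential moment bound is the method of \citet{hajek1982}. \citet{law2022} apply it to the distance from SGD to the optimum when the gradient does not vanish. Passing to a sublevel set lets us do without that assumption. The distance to a sublevel set, and the lower bound on the slope at its boundary, appear in the analysis of restarted subgradient methods by \citet{yang2018}. Balls inscribed in a sublevel set by smoothness underlie the method of \citet{auslender2010}. The function $\cosh\norm\cdot$ is the tool of \citet{pinelis1994} for vector martingales. What we add is the combination of these devices into a last-iterate argument.

\subsection{Clipping Estimates and Hard Instances}

The bounds~\eqref{eq:bias} and~\eqref{eq:variance} below, including the comparison with a rescaled gradient, are due to \citet{peng2026}. So is the plan of bounding the radius first and treating early times separately. In the lower bound we keep their instances, which build on \citet{kornowski2024}, their coupling, and their idea of averaging over the minimizer. Our change there is smaller than in the upper bound. They bound separately the probabilities of falling short and of overshooting, which requires $\delta<1/2$. We measure the set of successful minimizers in one step.

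\section{One Exact Gradient Step}\label{app:exact}

In Appendices~\ref{app:exact}--\ref{app:upper}, replace $f$, $x_t$, and $g_t$ by $(f(x^\star+R\,\cdot)-f^\star)/(RQ)$, $(x_t-x^\star)/R$, and $g_t/Q$. The new objective is $1$-smooth, the new noise has conditional $p$th moment at most $1$, and the new iterates follow~\eqref{eq:sgd} and~\eqref{eq:schedule} with $R=Q=1$. We may therefore assume
\[
 L=R=\sigma=Q=1,\qquad x^\star=0,\qquad f^\star=0.
\]

\begin{lemma}[Progress toward a sublevel set]\label{lem:exact}
Let $Sx=x-\gamma\nabla f(x)$ with $0<\gamma\le1$. Then $\norm{Sx}\le\norm x$. If $\varepsilon,\rho>0$, $K=\{f\le\varepsilon\}$, and $\norm x\le\rho$, then
\[
 \dist(Sx,K)\le\bigl(\dist(x,K)-\gamma\varepsilon/\rho\bigr)_+.
\]
\end{lemma}

\begin{proof}
Expanding $\norm{Sw-Sz}^2$ and using~\eqref{eq:coco} shows that $S$ is nonexpansive. Since $S0=0$, the first claim follows.

Let $z$ be the projection of $x$ onto $K$. By~\eqref{eq:smooth} and $\gamma\le1$, every $w$ satisfies
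\[
 f(w)\le f(z)+\ip{\nabla f(z)}{w-z}+\frac{\norm{w-z}^2}{2\gamma}
 =f(z)+\frac{\norm{w-Sz}^2-\gamma^2\norm{\nabla f(z)}^2}{2\gamma}.
\]
So $K$ contains the closed ball of radius $\gamma\norm{\nabla f(z)}$ around $Sz$. As $\norm{Sx-Sz}\le\norm{x-z}$,
\[
 \dist(Sx,K)\le\bigl(\dist(x,K)-\gamma\norm{\nabla f(z)}\bigr)_+.
\]
This settles the case $x\in K$. Otherwise $f(z)=\varepsilon$, and $\norm z\le\norm x$ because $0\in K$. Convexity then gives $\varepsilon\le\ip{\nabla f(z)}z\le\rho\norm{\nabla f(z)}$.
\end{proof}

\section{One Clipped Stochastic Step}\label{app:noise}

We compare $x_{t+1}$ with an exact gradient step, shortened by the mean clipping factor. Define
\[
 a_t=\Et\min\{1,\lambda_t/\norm{g_t}\}\in(0,1],\qquad
 \bar x_t=x_t-\eta_ta_t\nabla f(x_t),\qquad
 B_t=\eta_t\lambda_t^{1-p}.
\]
Each iterate is bounded because the steps are clipped, so the expectations below are finite.

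\begin{lemma}[Cost of clipped noise]\label{lem:noise}
For every nonempty closed convex set $K$ and every $s\ge2\eta_t\lambda_t$,
\[
 \Et\cosh\frac{\dist(x_{t+1},K)}s\le e^{2B_t/s}\cosh\frac{\dist(\bar x_t,K)}s.
\]
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_t$, $G=\nabla f(x_t)$, $\xi=g_t-G$, and $\hat g=\clip(g_t,\lambda)$. The factor $a(g)=\min\{1,\lambda/\norm g\}$ is $(1/\lambda)$-Lipschitz with values in $[0,1]$. Since $\Et\xi=0$ and $\min\{1,u\}\le u^{p-1}$,
\begin{equation}\label{eq:bias}
 \norm{\Et\hat g-a_tG}=\norm{\Et[(a(g_t)-a(G))\xi]}
 \le\Et\bigl[\min\{1,\norm\xi/\lambda\}\norm\xi\bigr]\le\lambda^{1-p}.
\end{equation}
Since clipping is nonexpansive,
\begin{equation}\label{eq:variance}
 \Et\norm{\hat g-\Et\hat g}^2\le\Et\norm{\hat g-\clip(G,\lambda)}^2
 \le\Et\min\{\norm\xi,2\lambda\}^2\le2\lambda^{2-p}.
\end{equation}
Let $z$ be the projection of $\bar x_t$ onto $K$. Split $(x_{t+1}-z)/s=v+w$, where $v$ is its conditional mean. By~\eqref{eq:bias}, \eqref{eq:variance}, and $s\ge2\eta_t\lambda$,
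\[
 \norm v\le\frac{\dist(\bar x_t,K)+B_t}s,\qquad
 \Et w=0,\qquad \norm w\le1,\qquad \Et\norm w^2\le\frac{B_t}s.
\]
The function $\phi(v)=\cosh\norm v$ is smooth. Its Hessian has radial eigenvalue $\cosh\norm v$ and tangential eigenvalues $\sinh\norm v/\norm v$, so $\nabla^2\phi\preceq\phi I$. Also $\cosh(u+\theta)\le e^\theta\cosh u$ for $\theta\ge0$. Taylor's formula, whose linear term has conditional mean zero, gives
\[
 \Et\phi(v+w)\le\phi(v)\Bigl(1+\Et\norm w^2\int_0^1(1-\theta)e^\theta\,d\theta\Bigr)
 \le e^{B_t/s}\phi(v)\le e^{2B_t/s}\cosh\frac{\dist(\bar x_t,K)}s,
\]
as the integral equals $e-2<1$. Finally, $\dist(x_{t+1},K)/s\le\norm{v+w}$.
\end{proof}

\section{Proof of the Time-Uniform Upper Bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $h,\ell_t>4$ and $\beta-1+\beta/(p-1)=-\beta/2$. Hence $\eta_t\le1$ is decreasing, and
\begin{equation}\label{eq:sizes}
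 2\eta_t\lambda_t\le\tfrac12t^{-\beta/2},\qquad
 B_t\le\frac1{t\ell_t^2},\qquad
 \sum_{t\ge1}B_t\le\frac1{\ell_1^2}+\frac1{2\ell_1}\le\frac14,
\end{equation}
where the sum is bounded by its first term plus an integral.

\emph{Radius.} Apply Lemma~\ref{lem:noise} with $K=\{0\}$ and $s=1/2$. Since $\norm{\bar x_t}\le\norm{x_t}$ by Lemma~\ref{lem:exact},
\[
 M_t=\cosh(2\norm{x_t})\exp\Bigl(-4\sum_{j<t}B_j\Bigr)
\]
is a supermartingale, with $M_1\le\cosh2<4$ and $M_t\ge e^{2\norm{x_t}}/(2e)$. Let
\[
 E_t=\{\norm{x_j}\le h/2\text{ for all }j\le t\}\in\F_{t-1},\qquad E_\infty=\bigcap_tE_t.
\]
Ville's inequality gives $\Prob(E_\infty^c)\le8e\cdot e^{-h}\le\delta/2$.

\emph{Drift.} Fix $T\ge1$ and set
\[
 \varepsilon=c^{-1}T^{-\beta}h^2\iota_T^2,\qquad K=\{f\le\varepsilon\},\qquad s=T^{-\beta/2}.
\]
By a union bound over $T$, it suffices to prove
\begin{equation}\label{eq:goal}
 \Prob\bigl(E_\infty\cap\{f(x_{T+1})>3\varepsilon\}\bigr)\le\frac\delta{4T^2}.
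\end{equation}
If $T^\beta\le h^2$, this event is empty, because $f(x_{T+1})\le h^2/8\le\varepsilon$ on $E_\infty$. So assume $T^\beta>h^2$, and let $k=\lceil T/2\rceil\le t\le T$. By~\eqref{eq:sizes} and~\eqref{eq:schedule},
\[
 2\eta_t\lambda_t\le s,\qquad 2B_t\le1/T,\qquad
 \eta_t\varepsilon\ge\eta_T\varepsilon\ge h^2/T,\qquad \lambda_t\ge4t^\beta\ge2h^2.
\]
On $E_t$ we have $\Et\norm{g_t}\le h/2+1\le h$, so Markov's inequality gives $a_t\ge\Prob(\norm{g_t}\le\lambda_t\mid\F_{t-1})\ge3/4$. In Lemma~\ref{lem:exact} take $\gamma=\eta_ta_t$ and $\rho=h/2$. Then $\gamma\varepsilon/\rho\ge3h/(2T)\ge(h+1)/T$, so
\[
 \dist(\bar x_t,K)\le\Bigl(\dist(x_t,K)-\frac{h+1}T\Bigr)_+\qquad\text{on }E_t.
\]
Put $V_t=\E[\mathbf 1_{E_t}\cosh(\dist(x_t,K)/s)]$, and note that $\cosh((u-\kappa)_+)\le e^{-\kappa}\cosh u+1$ for $u,\kappa\ge0$. Lemma~\ref{lem:noise}, $E_{t+1}\subseteq E_t$, and $sT\ge1$ now give
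\[
 V_{t+1}\le e^{1/(sT)}\bigl(e^{-(h+1)/(sT)}V_t+1\bigr)\le e^{-h/(sT)}V_t+3.
\]
Since $0\in K$, we start from $V_k\le e^{h/(2s)}$. The recursion runs for at least $T/2$ and at most $T$ steps, so $V_{T+1}\le1+3T\le4T$. By Markov's inequality,
\[
 \Prob\bigl(E_\infty\cap\{\dist(x_{T+1},K)>2s\iota_T\}\bigr)\le8Te^{-2\iota_T}\le\frac\delta{4T^2}.
\]

\emph{From distance to objective gap.} Let $z$ be the projection of $x_{T+1}$ onto $K$, and suppose $\norm{x_{T+1}-z}\le2s\iota_T$. Taking $w=z-\nabla f(z)$ in~\eqref{eq:smooth} gives $\norm{\nabla f(z)}^2\le2f(z)$. Taking $w=x_{T+1}$ then gives
\[
 f(x_{T+1})\le f(z)+\tfrac12\norm{\nabla f(z)}^2+\norm{x_{T+1}-z}^2
 \le2\varepsilon+4T^{-\beta}\iota_T^2\le3\varepsilon.
\]
This proves~\eqref{eq:goal}. Undoing the normalization multiplies gaps by $RQ$ and distances by $R$.
\end{proof}

\section{Proof of the Time-Uniform Lower Bound}\label{app:lower}

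\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Reflecting the line if necessary, assume $\nu=1$.

\emph{Instances.} For an integer $N$ with $N^{-\beta}\le1/2$, set
\[
 \mu=N^{-\beta},\qquad A=(2\mu)^{-1/(p-1)}\ge1,\qquad
 \pi=\mu/A=2^{1/(p-1)}N^{\beta/2-1}.
\]
Let $Y_1,Y_2,\dots$ be i.i.d.\ Bernoulli$(\pi)$ variables, independent of the seed. Instance $y\in[1/2,1]$ returns at round $t$ the derivative at $x_t$ of
\[
 F_y(x;Y_t)=\tfrac12(x-y+\mu)_+^2-AY_tx.
\]
This loss is convex, $1$-smooth, and minimized at $y-\mu+AY_t$. The noise $\mu-AY_t$ is centered, with $p$th absolute moment at most $\mu^p+\pi A^p=\mu^p+1/2\le1$. The mean loss $f_y$ is minimized at $y$, and
\begin{equation}\label{eq:gap}
 f_y(x)-f_y^\star=
 \begin{cases}
 \mu(y-x)-\mu^2/2\ \ge\ \mu(y-x)/2,&x\le y-\mu,\\
 (x-y)^2/2,&x>y-\mu.
 \end{cases}
\end{equation}

\emph{Covering.} Run the rule on all instances with the same seed and the same $Y_t$. Call $y$ \emph{successful} if its run has $f_y(x_{t+1})-f_y^\star\le b_t$ for every $t\le N$. Let $X_t$ be the iterates that the rule produces from the observations $-AY_t$; they do not depend on $y$. Instance $y$ returns exactly $-AY_t$ at every query $x\le y-\mu$, and $X_1=0\le y-\mu$. Its run therefore equals $X$ up to and including the first iterate above $y-\mu$. For a successful $y$, there are two cases.
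\begin{itemize}
\item If $X_1,\dots,X_{N+1}\le y-\mu$, then~\eqref{eq:gap} gives $|y-X_{N+1}|\le2b_N/\mu$.
\item Otherwise take the first $t\le N$ with $X_{t+1}>y-\mu$. This is a new record, so $Y_t=1$ by Definition~\ref{def:rule}, and~\eqref{eq:gap} gives $|y-X_{t+1}|\le\sqrt{2b_t}$.
\end{itemize}
The successful $y$ thus lie in intervals of total length at most $4b_N/\mu+2\sum_{t\le N}Y_t\sqrt{2b_t}$. The runs are jointly measurable in $y$ and the randomness, so Fubini's theorem gives
\[
 \int_{1/2}^1\Prob\{y\text{ is successful}\}\,dy\le4N^\beta b_N+2\pi\sum_{t=1}^N\sqrt{2b_t}.
\]
Since $b_t=o(t^{-\beta})$, the sum is $o(N^{1-\beta/2})=o(1/\pi)$, and the right side tends to zero. For large $N$, some deterministic $y$ is therefore successful with probability less than $1-\delta$.
\end{proof}

\end{document}
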